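\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\cm}{c_{\max}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Lcap}{L_{\mathrm{cap}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Contextual Learning for Stochastic Optimization:\\ A Short Proof via Pairs of Draws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Heuser and Kesselheim states that polynomially many samples suffice to learn a contextual value distribution in L\'evy distance, and hence to solve every strongly monotone and stable optimization problem on it. We give a short, self-contained proof. It uses a loss that is an average over pairs of weight vectors, so that only pairs have to be estimated from the samples. The dependence on the accuracy improves from $\epsilon^{-16}$ to $\epsilon^{-6}$. Our bound contains a doubly logarithmic factor that the original bound lacks. A counterexample shows that this correction is necessary: without it, the theorem is false.
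\end{abstract}

\section{Introduction}

Past observations are rarely made under the circumstances in which a decision has to be taken. \citet{hk} model this by letting each observed value depend on a visible context and on a hidden random weight vector. Their main theorem says that polynomially many observations determine the value distribution of a fresh context well enough for many stochastic optimization problems.

Their argument has several stages. It discretizes a family of capped expectations, replaces the unknown distribution by one of small support, applies a theorem on regularized convex learning, and converts capped expectations back into distribution functions. This raises a question:
\begin{quote}
Can the distribution functions be learned directly, by an elementary argument?
\end{quote}
We show that they can. The only concentration result we need is Hoeffding's bound for finitely many averages.

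\subsection{A Motivating Problem: Scoring a Model of a Buyer}

Suppose a buyer has value $y=f(v,x)$, where the seller knows the function $f$ and the context $x$, but not the random vector $v$. The seller has a guess $V$ for the distribution of $v$ and wants to score it on a single observation $(x,y)$.

She can simulate two independent buyers from $V$ in context $x$, and charge $V$ the distance from $y$ to the interval between their two values. In expectation, and up to a term that does not depend on $V$, this charge is the squared $L^2$ error of the predicted distribution function. Moreover, once she has estimated the expected charge of every \emph{pair} of buyers, she has estimated that of every guess $V$, however large its support. Our proof consists of these two observations.

\subsection{Main Results and Techniques}

Let weights and contexts lie in $[0,1]^d$, and let $f$ take values in $[0,\cm]$ and be convex and $\xi$-Lipschitz in the weights. The main result of \citet[Corollary~2 and Theorem~8]{hk} is that
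\begin{equation}\label{eq:old}
O\left(\frac{d\,\xi^2\cm^4}{\epsilon^{16}\delta^2}\right)
\end{equation}
samples give L\'evy distance at most $\epsilon$ with probability $1-\delta$. For a strongly monotone, $\gamma$-stable problem on $n$ distributions, that many samples from each give a $2\gamma\epsilon$-optimal policy with probability $1-n\delta$. Theorems~\ref{thm:levy} and~\ref{thm:policy} prove both conclusions for
\begin{equation}\label{eq:new}
m\ \ge\ \frac{3600\,d\,\Lambda\,\cm^2}{\epsilon^{6}\delta^2}
\qquad\text{samples, where}\quad
\Lambda=\ln\ln\left(16+\frac{\xi\sqrt d}{\cm}\right)\ge 1 .
\end{equation}

This implies \eqref{eq:old} whenever $\epsilon^{10}\Lambda\le\xi^2\cm^2$. The condition holds for the linear reward $\langle v,x\rangle$ and every $\epsilon\le1$. It also holds for all $\xi,\cm\ge1$ once $\epsilon\le(\ln\ln(16+\sqrt d))^{-1/10}$.

\emph{We do not prove \eqref{eq:old} for all parameters, because in that generality it is false.} For $\xi=\cm=1$ and small constants $\epsilon,\delta$, it promises $O(d)$ samples. Theorem~\ref{thm:lower} shows that every learner then needs $\Omega(d\log\log d)$ samples, which matches \eqref{eq:new}. Their intermediate Theorem~1 fails on the same example, and Corollary~\ref{cor:cap} gives a corrected form of it.

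The proof of the main theorem uses two identities for the loss, a rounding lemma, and the fact that a large L\'evy distance leaves room for a square between two distribution functions. It needs no grid of caps, no reduction to polynomial support, no net over contexts, no gradient estimate and no theory of regularized learning.

Our theorems, like theirs, count samples. Heuser and Kesselheim also describe their learner as computationally tractable, whereas ours solves a convex program of size exponential in $d$. Section~\ref{sec:limits} shows that no polynomial-time learner covers the whole model if pseudorandom functions exist.

\subsection{Related Work and Additional Background}

\textbf{Contextual value distributions} and the notion of stability are due to \citet{hk}. We know of no other proof of their theorem. The last step, from a learned distribution to a policy, is theirs, and we include it for completeness. It uses strong monotonicity in the sense of \citet{guo21} and resembles the dominated empirical distributions of \citet{guo19}. For linear rewards the model is random coefficient regression, for which \citet{beran} give a consistent minimum distance estimator.

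Our loss is the \textbf{continuous ranked probability score} of \citet{matheson}. Both identities in Section~\ref{sec:loss} are classical; the second is a form of the energy representation \citep{gneiting}, used for generative regression by \citet{chai}, among others. The closest analysis is that of \citet{dombry}, who minimize the empirical score. For mixtures of $M$ models they bound the error by $O(\sqrt{M\log m/m})$, which is too weak here since $M$ is exponential in $d$. For the squared loss, logarithmic dependence on $M$ is known from \textbf{convex aggregation} \citep{juditsky,lecue}. Bounding a quadratic form on the simplex by its largest entry, as we do, is a standard device in that area.

On the side of \textbf{uniform convergence}, our telescoping sum is the chaining argument of \citet{dudley}; see \citet{cheng} for its use with Lipschitz losses on a box. The rounding lemma rests on a special case of the fact that bounded convex functions are Lipschitz in the Hilbert metric \citep{kwon}, which we prove directly. Our counterexample adapts the maxima of linear functions indexed by a code from \citet{feldman}, using a geometrically spaced alphabet in place of a binary one.

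\section{Problem Statement}

The learner knows a measurable reward function $f:[0,1]^d\times[0,1]^d\to[0,\cm]$. For every $x$, the function $f(\cdot,x)$ is convex and satisfies
\[
|f(v,x)-f(w,x)|\le\xi\|v-w\|_2 .
\]
\citet{hk} also assume convexity and a Lipschitz constant $\sqrt d$ in $x$. Our upper bounds need neither, and our counterexample satisfies both.

A weight distribution $V^*$ and a context distribution $X$ on $[0,1]^d$ are unknown. A sample of the \textbf{contextual value distribution} $(V^*,X,f)$ is a pair $(x,y)$ with $y=f(v,x)$, for independent $x\sim X$ and $v\sim V^*$. For any weight distribution $V$, let $D_x^V$ be the distribution of $f(v,x)$ under $v\sim V$, and let $F_x^V$ be its cumulative distribution function.

From a sequence $S$ of $m$ independent samples, we want to find a weight distribution $V'$ such that $D_x^{V'}$ is close to $D_x^{V^*}$ for a fresh context $x\sim X$. As in the original statement, success probabilities are taken over both $S$ and $x$.

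For a function $g$ of one sample, we write $Pg$ for its expectation and $P_mg$ for its average over $S$. We use the following standard consequence of Hoeffding's lemma \citep[Section~2.5]{blm}. If $\mathcal G$ consists of at most $N$ functions with values in $[-b,b]$, then
\begin{equation}\label{eq:hoeffding}
\ex_S\Big[\max_{g\in\mathcal G}|P_mg-Pg|\Big]\le b\sqrt{\frac{2\ln(2N)}{m}} .
\end{equation}

\section{Choosing a Surrogate Loss Function}\label{sec:loss}

The loss of a weight distribution $V$ on a sample $(x,y)$ is
\[
\ell(V,(x,y))=\int_{\mathbb R}\left(F_x^V(z)-\ind{y\le z}\right)^2dz .
\]
Its true loss is $L(V)=P\ell(V,\cdot)$, and its empirical loss is $L(V,S)=P_m\ell(V,\cdot)$.

Given $x$, the indicator $\ind{y\le z}$ has mean $F_x^{V^*}(z)$. So the expected integrand is $(F_x^V(z)-F_x^{V^*}(z))^2$ plus a variance that does not depend on $V$. This gives the first identity:
\begin{equation}\label{eq:excess}
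L(V)-L(V^*)=\ex_{x\sim X}[\Phi_x(V)],
\qquad\text{where}\quad
\Phi_x(V)=\int_{\mathbb R}\left(F_x^V(z)-F_x^{V^*}(z)\right)^2dz .
\end{equation}

Next, let $h_{v,w}(x,y)$ be the distance from $y$ to the interval with endpoints $a=f(v,x)$ and $b=f(w,x)$. It lies in $[0,\cm]$, and it changes by at most $\alpha$ if each endpoint moves by at most $\alpha$. For independent $v,w\sim V$, the integrand of the loss is the expectation of
\[
\left(\ind{a\le z}-\ind{y\le z}\right)\left(\ind{b\le z}-\ind{y\le z}\right).
\]
This product is $1$ if $\max\{a,b\}\le z<y$ or $y\le z<\min\{a,b\}$, and it is $0$ otherwise. Integrating over $z$ gives the second identity:
\begin{equation}\label{eq:pairs}
\ell(V,(x,y))=\ex_{v,w\sim V}\left[h_{v,w}(x,y)\right].
\end{equation}

\section{Learning a Distribution with Small Loss}

The learner minimizes the empirical loss. We allow a small slack so that a finite search suffices.

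\begin{theorem}\label{thm:loss}
Let $V'$ be a weight distribution, chosen measurably from $S$, with $L(V',S)\le\inf_V L(V,S)+\cm/\sqrt m$. Then
\[
\ex_{S,x}\left[\Phi_x(V')\right]\le60\,\cm\sqrt{d\Lambda/m}.
\]
\end{theorem}

We first round single weight vectors to a finite grid, and then apply \eqref{eq:hoeffding} to pairs of them.

\subsection{Rounding the Weight Vectors}

A bounded convex function can be steep only near the boundary of the cube, so we use a grid that is finer there.

\begin{lemma}\label{lem:round}
For every integer $j\ge1$ there is a measurable map $r_j:[0,1]^d\to[0,1]^d$ that takes at most $e^{5jd\Lambda}$ values and satisfies $|f(r_j(v),x)-f(v,x)|\le2^{-j}\cm$ for all $v$ and $x$.
\end{lemma}

\begin{proof}
Let $\sigma(t)=1/(1+e^{-t})$, $\eta=2^{-j-1}$ and $T=e^\Lambda+\ln(1/\eta)\le e^\Lambda/\eta$. Clip each coordinate of $v$ to $[\sigma(-T),\sigma(T)]$ and call the result $u$. Each coordinate moves by at most $e^{-T}$, so $f$ changes by at most $\xi\sqrt d\,e^{-T}\le\eta\cm$.

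Now write $u_i=\sigma(t_i)$, round each $t_i$ toward zero to a multiple of $\eta$, and apply $\sigma$ to obtain $w=r_j(v)$. Each coordinate of $w$ has at most $2T/\eta+1\le12\cdot4^je^\Lambda\le e^{5j\Lambda}$ possible values. Both $\ln\sigma$ and $\ln(1-\sigma)$ are $1$-Lipschitz, and $e^{-\eta}\ge1-\eta$, so
\[
w_i\ge(1-\eta)u_i\qquad\text{and}\qquad1-w_i\ge(1-\eta)(1-u_i).
\]
These inequalities say that $w=(1-\eta)u+\eta p$ for some $p\in[0,1]^d$. By convexity, $f(w,x)\le f(u,x)+\eta\cm$. The same holds with $u$ and $w$ exchanged, so the total error is at most $2\eta\cm$.
\end{proof}

\subsection{From Pairs to Distributions}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Let $\Delta=\sup_{v,w}|P_mh_{v,w}-Ph_{v,w}|$. Averaging over pairs with \eqref{eq:pairs} gives $|L(V,S)-L(V)|\le\Delta$ for every $V$ at once. Applying this to $V'$ and $V^*$ yields
\begin{equation}\label{eq:erm}
L(V')-L(V^*)\le2\Delta+\cm/\sqrt m .
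\end{equation}

To bound $\Delta$, set $h^0_{v,w}=0$ and $h^j_{v,w}=h_{r_j(v),r_j(w)}$ for $j\ge1$. Then $|h_{v,w}-h^j_{v,w}|\le2^{-j}\cm$ for all $j\ge0$, so
\[
h_{v,w}=\sum_{j\ge1}\left(h^j_{v,w}-h^{j-1}_{v,w}\right),
\]
with uniform convergence. The $j$-th term is at most $3\cdot2^{-j}\cm$ in absolute value. It is determined by at most four grid points, so it is one of at most $e^{20jd\Lambda}$ functions. Applying \eqref{eq:hoeffding} to each term gives
\[
\ex_S[\Delta]\le\sum_{j\ge1}3\cdot2^{-j}\cm\sqrt{\frac{42\,jd\Lambda}{m}}\le28\,\cm\sqrt{\frac{d\Lambda}{m}},
\]
since $\sum_{j\ge1}2^{-j}\sqrt j\le\sqrt2$ by Jensen's inequality. The theorem follows from \eqref{eq:excess} and \eqref{eq:erm}.
\end{proof}

To find such a $V'$, fix $j\ge1$ with $2^{-j}\le1/\sqrt m$ and minimize $L(V,S)$ over the distributions on the range of $r_j$. This is a convex quadratic program in the probabilities, and we take its solution of least norm. By \eqref{eq:pairs}, rounding a distribution with $r_j$ changes its loss by at most $\cm/\sqrt m$, so this solution qualifies. From now on, $V'$ denotes the output of this learner.

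\section{L\'evy Metric}

\begin{definition}
Let $D$ and $D'$ have distribution functions $F$ and $F'$. Their \textbf{L\'evy distance} $d_L(D,D')$ is the least $\epsilon\ge0$ such that $F(z)\le F'(z+\epsilon)+\epsilon$ and $F'(z)\le F(z+\epsilon)+\epsilon$ for all $z$.
\end{definition}

The least such value exists by right-continuity. We can now prove the first half of the main theorem.

\begin{theorem}\label{thm:levy}
If $m\ge3600\,d\Lambda\cm^2/(\epsilon^6\delta^2)$, then $d_L(D_x^{V^*},D_x^{V'})\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Suppose the distance exceeds $\epsilon$. Naming the two distribution functions $F$ and $F'$ in a suitable order, we have $F(z)>F'(z+\epsilon)+\epsilon$ for some $z$. By monotonicity, $F-F'>\epsilon$ on all of $[z,z+\epsilon]$, and hence $\Phi_x(V')\ge\epsilon^3$. By Markov's inequality and Theorem~\ref{thm:loss}, this has probability at most $60\,\cm\sqrt{d\Lambda/m}\,/\epsilon^3\le\delta$.
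\end{proof}

\section{Applications}

\subsection{Strongly Monotone and Stable Problems}

Consider an optimization problem on $n$ independent values in $[0,\cm]$ with distribution $D=D_1\times\dots\times D_n$. Let $\mathcal R_D(\pi)$ be the expected reward of a policy $\pi$, let $\pi_D^*$ be an optimal policy, and let $\mathrm{OPT}(D)=\mathcal R_D(\pi_D^*)$.

\begin{definition}
The problem is \textbf{strongly monotone} if $\mathcal R_D(\pi_E^*)\ge\mathrm{OPT}(E)$ whenever each $D_i$ stochastically dominates $E_i$. It is \textbf{$\gamma$-stable} if $\mathrm{OPT}(E)\ge\mathrm{OPT}(D)-\gamma\epsilon$ whenever $d_L(D_i,E_i)\le\epsilon$ for each $i$.
\end{definition}

In the contextual version, the player sees $x\sim X$ and then faces $D=D_x^{V_1^*}\times\dots\times D_x^{V_n^*}$. The second half of the main theorem follows by the shifting argument of \citet{hk}.

\begin{theorem}\label{thm:policy}
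Let the problem be strongly monotone and $\gamma$-stable. From $m\ge3600\,d\Lambda\cm^2/(\epsilon^6\delta^2)$ samples of each $(V_i^*,X,f)$ and a context $x\sim X$, we can find a policy $\pi_x$ such that, with probability at least $1-n\delta$,
\[
\mathcal R_D(\pi_x)\ge\mathrm{OPT}(D)-2\gamma\epsilon .
\]
\end{theorem}

\begin{proof}
Let $F_i$ and $F_i'$ be the true and the learned distribution function of the $i$-th value in context $x$. Define $E_i$ by the distribution function $G_i(z)=\min\{1,F_i'(z+\epsilon)+\epsilon\}$ for $z\ge0$ and $G_i(z)=0$ for $z<0$. We play $\pi_x=\pi_E^*$.

With probability at least $1-n\delta$, the conclusion of Theorem~\ref{thm:levy} holds for every $i$. In that case $F_i(z)\le G_i(z)\le F_i(z+2\epsilon)+2\epsilon$ for all $z$. So $D_i$ dominates $E_i$ and $d_L(D_i,E_i)\le2\epsilon$, which gives $\mathcal R_D(\pi_E^*)\ge\mathrm{OPT}(E)\ge\mathrm{OPT}(D)-2\gamma\epsilon$.
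\end{proof}

This completes the proof of the main theorem.

\subsection{Capped Expectations}

The intermediate guarantees of \citet{hk} now follow as a by-product. Write $\mu_{x,c}(V)=\ex_{v\sim V}[\max\{c,f(v,x)\}]$ and $C_\epsilon=\{0,\epsilon,\dots,\cm-\epsilon\}$, where $\cm/\epsilon$ is an integer. Their capped squared loss in context $x$ is
\[
\Lcap^x(V)=\sum_{c\in C_\epsilon}\ex_{y\sim D_x^{V^*}}\left[(\mu_{x,c}(V)-\max\{c,y\})^2\right].
\]
The variances cancel as in \eqref{eq:excess}, so
\begin{equation}\label{eq:cap}
\Lcap^x(V)-\Lcap^x(V^*)=\sum_{c\in C_\epsilon}\left(\mu_{x,c}(V)-\mu_{x,c}(V^*)\right)^2 .
\end{equation}

\begin{corollary}\label{cor:cap}
Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $m\ge3600\,d\Lambda\cm^4/(\epsilon^4\delta^2)$, then $|\mu_{x,c}(V')-\mu_{x,c}(V^*)|\le\epsilon$ for all $c$.
\item[(b)] If $m\ge900\,d\Lambda\cm^6/(\epsilon^4\delta^2)$, then $\Lcap^x(V')\le\Lcap^x(V^*)+2\epsilon$.
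\end{enumerate}
\end{corollary}

\begin{proof}
It suffices to consider $c\in[0,\cm]$, where $\mu_{x,c}(V)=\cm-\int_c^{\cm}F_x^V(z)\,dz$. By Cauchy--Schwarz, $(\mu_{x,c}(V')-\mu_{x,c}(V^*))^2\le\cm\Phi_x(V')$. So (a) can fail only if $\Phi_x(V')>\epsilon^2/\cm$. By \eqref{eq:cap}, (b) can fail only if $\Phi_x(V')>2\epsilon^2/\cm^2$. Now apply Markov's inequality and Theorem~\ref{thm:loss}.
\end{proof}

Part (a) is the input to their separate analyses of Pandora's Box and Optimal Stopping, with $\epsilon^{-4}$ in place of $\epsilon^{-8}$. Part (b) is their Theorem~1, with $900\Lambda\cm^2$ in place of $32\xi^2$.

\section{Limits of Contextual Learning}\label{sec:limits}

Nothing above depends on this section. It explains why our statement differs from the original one.

\subsection{Number of Samples}

\begin{theorem}\label{thm:lower}
Let $d$ be a multiple of $4$, let $t\in\{1,\dots,d\}$, and set $q=2^{t+2}$. Let $\cm=1$ and $\xi\ge8^q/\sqrt d$. There are a context distribution $X$ and a jointly convex reward function $f$, $\xi$-Lipschitz in $v$ and $\sqrt d$-Lipschitz in $x$, with the following property. For each task below, every learner with $m\le td/8$ samples fails with probability at least $1/4$ for some $V^*$:
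\begin{enumerate}
\item[(a)] finding a distribution at L\'evy distance less than $1/8$ from $D_x^{V^*}$;
\item[(b)] finding $V'$ with $\Lcap^x(V')<\Lcap^x(V^*)+1/64$;
\item[(c)] finding a price for a single buyer that loses less than $1/8$ of expected revenue, additively, against the optimal price.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It stores $td/4$ bits in one weight vector, in such a way that each context reveals only one of them.

For $\xi=8^q/\sqrt d$ we have $t=\Theta(\Lambda)$, so the factor $d\Lambda$ in \eqref{eq:new} is necessary. For $\xi=1$ and large $d$ we may take $t=\log_2\log_2d-O(1)$. With $\epsilon=1/200$ and $\delta=1/5$, this contradicts the $O(d)$ bounds in Theorem~1, Corollary~2 and Theorem~8 of \citet{hk}. For the last of these, note that pricing for a single buyer is strongly monotone. It is also $2$-stable on $[0,1]$: after a change of $\epsilon$ in L\'evy distance, lowering the price by $\epsilon$ loses at most $\epsilon$ in the probability of a sale.

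The gap in the original proof is in its Lemma~4, which needs the capped squared loss to be convex in the support points. This fails already for $d=1$ and $f(v,x)=vx$. On the sample $(1,1)$, a point mass at $v$ has loss $\sum_{c\in C_\epsilon}(1-\max\{c,v\})^2$, whose slope drops at every positive $c\in C_\epsilon$.

\subsection{Running Time}

The usual cryptographic obstacle to learning \citep{valiant,ggm} applies to this model. Let $g:\{0,1\}^d\times\{0,1\}^d\to\{0,1\}$ be a pseudorandom function whose first argument is the key, and set
\[
f(v,x)=\max\Big\{\tfrac14,\ \max_{u:\,g(u)=1}\big(\tfrac12-\|(v,x)-u\|_1\big)\Big\}.
\]
The $\ell_1$ distance to a vertex is affine on the cube, so $f$ is jointly convex and $\sqrt d$-Lipschitz in each argument. It can be evaluated in polynomial time, since only the nearest vertex $u$ can matter. On vertices it equals $(1+g)/4$.

Let $V^*$ be the point mass at the key and let $X$ be uniform on $\{0,1\}^d$. Suppose a learner achieves the conclusion of Theorem~\ref{thm:levy} with $\epsilon=1/10$ and $\delta=1/5$. Drawing $v\sim V'$ and testing whether $f(v,x)>3/8$ then predicts $g$ on a fresh input with probability at least $\frac45\cdot\frac9{10}>0.7$. So learning $V'$ and sampling from it cannot both take polynomial time. This argument says nothing about special cases such as linear rewards.

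\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $k=td/4$. Greedily choose words in $\{1,\dots,q\}^{d/2}$ that pairwise differ in at least $d/4$ positions. Each choice rules out at most $2^{d/2}q^{d/4}$ words, so we obtain at least $(q/4)^{d/4}=2^k$ of them. Assign a different word $a$ to each set $I\subseteq\{1,\dots,k\}$, and define
\[
v^I=\left(8^{-a_1},8^{a_1-q},\dots,8^{-a_{d/2}},8^{a_{d/2}-q}\right)\in[8^{-q},1]^d,
\qquad
b_I(v)=1-\frac1{2d}\sum_{i=1}^d\frac{v_i}{v_i^I}.
\]
The affine function $b_I$ is at most $1$ on the cube, its gradient has norm at most $8^q/(2\sqrt d)\le\xi$, and $b_I(v^I)=1/2$. If $J\ne I$, each position where the two words differ gives a coordinate with $v_i^J\ge8v_i^I$. There are at least $d/4$ such positions, so $b_I(v^J)\le0$.

Since $k\le2^d$, we can choose distinct vertices $x^1,\dots,x^k\in\{0,1\}^d$. Let $X$ be uniform on them, and set
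\[
f(v,x)=\max\Big\{\tfrac14,\ \max_{I}\max_{j\in I}\big(b_I(v)-\|x-x^j\|_1\big)\Big\}.
\]
On the cube this is a maximum of affine functions. So it is jointly convex, it has the stated Lipschitz constants, and its values lie in $[1/4,1]$. At the point $(v^I,x^j)$, every inner term indexed by a pair other than $(I,j)$ is at most $0$. Hence $f(v^I,x^j)$ is $1/2$ if $j\in I$, and $1/4$ otherwise.

Choose $I$ uniformly at random and let $V^*$ be the point mass at $v^I$. With probability at least $1-m/k\ge1/2$, the fresh context does not occur in the samples. Given the samples and such a context, the value is equally likely to be $1/4$ or $1/2$. No answer succeeds in both cases:
\begin{enumerate}
\item[(a)] The two point masses have L\'evy distance $1/4$, so every distribution is at distance at least $1/8$ from one of them.
\item[(b)] The predicted mean differs from one of the two values by at least $1/8$. In that case the term $c=0$ of \eqref{eq:cap} is at least $1/64$.
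\item[(c)] The revenues of any price in the two cases sum to at most $1/2$, while the optimal revenues sum to $3/4$. So any price, even a random one, loses at least $1/8$ in one case.
\end{enumerate}
The learner therefore fails with probability at least $1/4$ on average over $I$, and hence for some fixed $I$.
\end{proof}

\end{document}
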